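\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Exact Markov descriptions of the ordered $\beta$-Wishart-Laguerre eigenvalues and of the Landauer conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Wishart-Laguerre and Jacobi $\beta$-ensembles of finite size $n$, for every real $\beta>0$ and all normalisable exponents. We prove that the number of eigenvalues above a level $x$ has exactly the law of the number of passages across the unit interval made by an explicit one-dimensional diffusion started at time $x$. A positive rank-one spike changes only the starting point. This finite-$n$ counterpart of the Ram\'{\i}rez--Rider--Vir\'ag diffusion gives the marginal law of every ordered eigenvalue, though not their joint law. For the unspiked ensembles it yields a linear recursion in $n$ with no integrality assumption, and the total positivity of the densities of the ordered eigenvalues.

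We also prove that the Landauer conductance of a chaotic cavity with two ideal leads, and more generally the trace of any Jacobi $\beta$-ensemble, is distributed as $\int_0^\infty e^{-t}X_t\,dt$, where $X$ is a stationary birth and death chain of Bernoulli--Laplace type. It follows that, for fixed leads, the mean of every increasing concave function of the conductance is nondecreasing in $\beta$.
\end{abstract}

\section{Introduction}

The law of an individual eigenvalue of a Wishart or Jacobi matrix, and the law of the Jacobi trace, are old problems of multivariate statistics \cite{Muirhead}. The second is also the problem of the conductance distribution of a chaotic cavity \cite{Beenakker}. Davis \cite{Davis70,Davis72} reduced both, in the real case, to linear differential systems whose size grows with the matrix size $n$. Such systems exist for every Dyson index $\beta$ \cite{FR}. Forrester and Kumar \cite{FK} turned them into a recursion which gives the largest Laguerre eigenvalue and the conductance in closed form when $\beta$ and the Laguerre exponent are integers. They later treated the Jacobi trace \cite{FKtrace} and the other ordered eigenvalues \cite{FKmarg} under similar arithmetic conditions. For general $\beta$ there are also Jack polynomial series for the extreme eigenvalues \cite{DK,Forrester}.

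The theory is simpler at $n=\infty$. Ram\'{\i}rez, Rider and Vir\'ag \cite{RRV} showed that, for all $\beta>0$, the number of soft edge eigenvalues beyond a level is the number of explosions of a one-dimensional diffusion. The hard edge was treated in \cite{RR}, and Bloemendal and Vir\'ag \cite{BV} identified the starting point of the soft edge diffusion with a rank-one spike. In these works the Brownian motion comes from a central limit theorem for the entries of a tridiagonal or bidiagonal matrix, so it appears only in the limit.

Here we show that both finite-$n$ problems have exact one-dimensional Markov descriptions, for all real values of the parameters. Theorem~\ref{main} gives a diffusion for the ordered Laguerre and Jacobi eigenvalues, in which $n$ is only a coefficient of the drift. Theorem~\ref{urn} expresses the conductance as an exponentially weighted time average of an urn. The jump rates of the urn match the exponents in the piecewise polynomial formula of \cite{FK}.

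Several ingredients have precedents. Second order partial differential equations of quantum Painlev\'e type for finite $\beta$-ensemble integrals were found by Nagoya \cite{Nagoya} and Rumanov \cite{Rumanov}, and equation (\ref{pde}) below belongs to this family. For the largest eigenvalue it is also related to Muirhead's system \cite{Muirhead}. Identity (\ref{div}) is an infinitesimal form of the intertwinings studied in \cite{Assiotis}. The moment recurrence behind Theorem~\ref{urn} is that of \cite{Davis70,FKtrace} in another basis, and the case $n=1$ of that theorem is the classical beta law of a smoothed telegraph signal \cite{WF}. To our knowledge the two probabilistic representations are new.

Section 2 states the results on ordered eigenvalues and Section 3 derives the diffusion. Section 4 treats the conductance. A boundary limit and the proof of total positivity are given in two appendices.

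\section{Exact distribution of the ordered eigenvalues}

Put $\theta=\beta/2>0$. The ordered eigenvalues $x_+>\lambda_1>\dots>\lambda_n>0$ have joint density
\begin{equation}\label{jpdf}
\mathcal P(\lambda)=\frac1{Z_n}\prod_{j=1}^n w(\lambda_j)\prod_{j<l}(\lambda_j-\lambda_l)^{\beta}.
\end{equation}
We treat two cases together, with real exponents $a,b>-1$:
\[
\begin{array}{lcccc}
 & w(x) & x_+ & \kappa & N\\[3pt]
\text{Laguerre} & x^ae^{-\theta x} & \infty & 0 & 1\\[3pt]
\text{Jacobi} & x^a(1-x)^b & 1 & 1 & 2(n-1)+(a+b+2)/\theta .
\end{array}
\]
In both cases set
\[
m=n-1+(a+1)/\theta,\qquad \sigma(x)=x(1-\kappa x).
\]
For $\beta=1,2,4$ and integer $m,N$, the Laguerre case describes $GG^\dagger$ with $G$ an $n\times m$ Gaussian matrix. The Jacobi case describes the $n\times n$ corner of a random projection of rank $m$ in dimension $N$.

The \emph{reduced ensemble} has $n-1$ eigenvalues, the same $a$, and in the Jacobi case $b+\theta$ in place of $b$. Reduction therefore acts by
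\begin{equation}\label{red}
(n,m,N)\mapsto(n-1,\,m-1,\,N-\kappa).
\end{equation}

To include a spike, let $(q_1,\dots,q_n)$ be Dirichlet distributed with all parameters $\theta$, independently of $\lambda$. Write $\mathsf E$ for the average over $q$, and put $u=\sum_jq_j\lambda_j$. For $|y|<1$ define
\begin{equation}\label{fy}
\mathcal P_y(\lambda)=\mathcal P(\lambda)\,\mathsf E f_y(u),\qquad
f_y(u)=(1-y)^{\theta m}\times
\begin{cases}e^{\theta yu}&\text{(Laguerre)},\\ (1-yu)^{-\theta N}&\text{(Jacobi)}.\end{cases}
\end{equation}
We check in Section 3 that $\mathcal P_y$ is a probability density. Clearly $\mathcal P_0=\mathcal P$. In the classical cases $u$ is a diagonal matrix entry, so the Laguerre $\mathcal P_y$ is the eigenvalue density of a Wishart matrix with covariance $\mathrm{diag}((1-y)^{-1},1,\dots,1)$. For general $\beta$ it is the spiked ensemble of \cite{BV,Fspike}.

Now fix $0<x<x_+$ and $0\le y<1$. For times $x\le s<x_+$ consider
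\begin{equation}\label{sde}
dY_s=\frac{\mu(s,Y_s)}{\sigma(s)}\,ds+\sqrt{\frac{2D(s,Y_s)}{\sigma(s)}}\,dB_s,\qquad Y_x=y,
\end{equation}
where $B$ is a standard Brownian motion and
\begin{align*}
D(s,y)&=\theta^{-1}y(1-y)(1-\kappa sy),\\
\mu(s,y)&=(1-y)(n-Nsy)+(m-\theta^{-1})\,y(1-\kappa sy).
\end{align*}
Locally uniformly in $s$, the drift is Lipschitz in $y$ and the noise coefficient is $\frac12$-H\"older. At $y=0$ the noise vanishes and the drift is positive. By the Yamada--Watanabe theorem \cite[Ch.~IX]{RY} there is a unique strong solution, which stays nonnegative, up to the first time $\zeta$ at which it reaches $1$. We put $\zeta=x_+$ if it never does.

If $\zeta<x_+$ we say that a \emph{passage} has occurred. We then restart (\ref{sde}) from $0$ at time $\zeta$ with the reduced parameters (\ref{red}). We continue in this way, stopping if an $n$-th passage occurs. Let $K(x,y)\in\{0,\dots,n\}$ be the total number of passages.

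\begin{theorem}\label{main}
Let $\beta>0$, $a,b>-1$, $n\ge1$, $0<x<x_+$ and $0\le y<1$. In both the Laguerre and the Jacobi case, the number $\mathcal N(x)$ of eigenvalues above $x$ has, under $\mathcal P_y$, the same law as $K(x,y)$. Equivalently,
\[
\Pr\nolimits_y(\lambda_k>x)=\Pr\big(K(x,y)\ge k\big),\qquad k=1,\dots,n .
\]
\end{theorem}

In particular, the distribution function $Q(x)$ of the largest Wishart-Laguerre eigenvalue is the probability that the solution of
\[
dY_s=\Big[\frac{n(1-Y_s)+(m-2/\beta)Y_s}{s}-Y_s(1-Y_s)\Big]ds+2\sqrt{\frac{Y_s(1-Y_s)}{\beta s}}\,dB_s,\qquad Y_x=0,
\]
never reaches $1$. If the term $2/\beta$ is ignored, the drift vanishes where $s=n/Y+m/(1-Y)$. A barrier thus first forms at $s=(\sqrt n+\sqrt m)^2$, the Marchenko--Pastur edge.

For the rest of this section take $y=0$. Let $P_k$ be the density of $\lambda_k$, and $\tilde P_k$ the corresponding density in the reduced ensemble. Let $H(x,x')=\Pr(\zeta<x')$ for the diffusion started from $0$ at time $x$. Conditioning on the first passage gives a recursion in $n$ whose kernel does not depend on $k$.

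\begin{corollary}\label{rec}
For all $\beta>0$ and $a,b>-1$ we have $\Pr(\lambda_1>x)=H(x,x_+)$ and
\[
\Pr(\lambda_{k+1}>x)=\int_x^{x_+}H(x,x')\,\tilde P_k(x')\,dx',\qquad k=1,\dots,n-1 .
\]
\end{corollary}

Continuity of the paths has a further consequence, proved in Appendix~\ref{appTP}.

\begin{corollary}\label{tp}
Let $\beta>0$, $a,b>-1$ and $x_+>x_1>\dots>x_r>0$. Then
\[
\det\big[\Pr(\mathcal N(x_i)=k_j)\big]_{i,j=1}^r\ge0,\qquad
\det\big[P_{k_j}(x_i)\big]_{i,j=1}^r\ge0,
\]
for all $k_1<\dots<k_r$ in $\{0,\dots,n\}$ and in $\{1,\dots,n\}$, respectively.
\end{corollary}

Thus a combination $\sum_kc_kP_k$ changes sign no more often than the sequence $c_k$. This property involves several levels at once. It complements the recent theorem that, at one level, the generating polynomial of $\mathcal N(x)$ has only real zeros \cite{Indep}.

\section{Derivation of the diffusion}

Write $\langle\cdot\rangle$ for the joint average over $\mathcal P$ and $q$. Call $h$ \emph{admissible} if it is smooth on the closure of $(0,x_+)$ and, in the Laguerre case, $h$ and $h'$ are $O(e^{cu})$ for some $c<\theta$.

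For $j\ne l$, integrate $(\partial_{q_j}-\partial_{q_l})\big(q_jq_lh(u)\prod_iq_i^{\theta-1}\big)$ over the simplex. There is no boundary term, so
\begin{equation}\label{dir1}
\theta\,\mathsf E[(q_j-q_l)h(u)]=(\lambda_j-\lambda_l)\,\mathsf E[q_jq_lh'(u)] .
\end{equation}
Summing over $l$ gives
\begin{equation}\label{dir2}
\mathsf E\big[q_j\big((u-\lambda_j)h'(u)+\theta nh(u)\big)\big]=\theta\,\mathsf Eh(u).
\end{equation}
We introduce the operator
\[
S=\sigma(u)\partial_u+\theta(m-Nu)
\]
and, for a function $\phi$ of $(\lambda,q)$, the quantity
\[
\rho_k[\phi](x)=\int\mathcal P(\lambda)\,\mathsf E\phi\;\Big|_{\lambda_k=x}\ \prod_{j\ne k}d\lambda_j ,
\]
where the integral is over the ordered region.

\begin{lemma}\label{flux}
For admissible $h$ we have $\langle Sh(u)\rangle=0$ and
\begin{equation}\label{fluxeq}
\big\langle Sh(u)\,\mathbf 1_{\lambda_k\le x}\big\rangle=\sigma(x)\,\rho_k[q_kh(u)](x).
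\end{equation}
\end{lemma}

\begin{proof}
We first prove the pointwise identity
\begin{equation}\label{div}
\sum_j\partial_{\lambda_j}\big(\sigma(\lambda_j)\,\mathcal P\,\mathsf E[q_jh(u)]\big)=\mathcal P\,\mathsf E[Sh(u)] .
\end{equation}
We have $(\sigma w)'=\tau w$, with $\tau(x)=a+1-\theta x$ in the Laguerre case and $\tau(x)=a+1-(a+b+2)x$ in the Jacobi case. Since $\tau$ is affine, the left side of (\ref{div}) divided by $\mathcal P$ equals
\[
\mathsf E\Big[\tau(u)h+\sum_j\sigma(\lambda_j)q_j^2h'
+2\theta\sum_{j<l}\frac{\sigma(\lambda_j)q_j-\sigma(\lambda_l)q_l}{\lambda_j-\lambda_l}\,h\Big].
\]
Let $\sigma(s,t)=(s+t)/2-\kappa st$, so that $\sigma(s)=\sigma(s,t)+\frac12(s-t)\sigma'(s)$. Then
\[
2\,\frac{\sigma(\lambda_j)q_j-\sigma(\lambda_l)q_l}{\lambda_j-\lambda_l}
=2\sigma(\lambda_j,\lambda_l)\frac{q_j-q_l}{\lambda_j-\lambda_l}+\sigma'(\lambda_j)q_j+\sigma'(\lambda_l)q_l .
\]
Apply (\ref{dir1}) to the first term. The total coefficient of $h'$ becomes $\sum_{j,l}\sigma(\lambda_j,\lambda_l)q_jq_l=\sigma(u)$. The total coefficient of $h$ becomes $\tau(u)+\theta(n-1)\sigma'(u)=\theta(m-Nu)$. This proves (\ref{div}).

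Each summand on the left of (\ref{div}) is integrable, because $a,b>-1$, $\sigma w$ is bounded, and the singularities $|\lambda_j-\lambda_l|^{\beta-1}$ are integrable. Integrate the $j$-th summand first over $\lambda_j$. The function being differentiated vanishes when $\lambda_j$ meets a neighbour or tends to $0$ or $x_+$. Over the whole ordered region we therefore get zero. Over $\{\lambda_k\le x\}$ only the term $j=k$ at the endpoint $\lambda_k=x$ survives, and it is the right side of (\ref{fluxeq}).
\end{proof}

For fixed $x$ put $R=(u-x)\partial_u+\theta n$. Differentiation of (\ref{fy}) shows that, in both cases,
\begin{align}
Sf_y&=-(1-y)\,\partial_yf_y,\label{Sf}\\
Rf_y&=\Big[y(1-\kappa xy)\Big(\partial_y+\frac{\theta m}{1-y}\Big)+\theta(n-Nxy)\Big]f_y .\label{Rf}
\end{align}
By (\ref{Sf}) and Lemma~\ref{flux}, $\langle f_y\rangle$ does not depend on $y$, so $\mathcal P_y$ is normalised. Define
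\[
F_k(x,y)=\Pr\nolimits_y(\lambda_k\le x)=\langle f_y(u)\mathbf 1_{\lambda_k\le x}\rangle .
\]
By dominated convergence $F_k$ is of class $C^{1,2}$ on $(0,x_+)\times(-1,1)$, and $\partial_xF_k=\rho_k[f_y]$.

\begin{proposition}\label{propPDE}
For $k=1,\dots,n$,
\begin{equation}\label{pde}
\mathcal AF_k=0,\qquad \mathcal A=\sigma(x)\partial_x+D(x,y)\partial_y^2+\mu(x,y)\partial_y .
\end{equation}
Moreover, for $0\le y<1$,
\begin{equation}\label{lower}
F_k(x,y)\ge F_k\Big(\frac v{1+\kappa v},\,0\Big),\qquad v=v(x,y)=\frac{x(1-y)}{1-\kappa x}.
\end{equation}
\end{proposition}

\begin{proof}
Take $h=Rf_y$ in (\ref{fluxeq}). On $\lambda_k=x$, identity (\ref{dir2}) reads $\mathsf E[q_kRf_y]=\theta\,\mathsf Ef_y$. Hence
\[
\theta\sigma(x)\,\partial_xF_k=\langle SRf_y(u)\,\mathbf 1_{\lambda_k\le x}\rangle .
\]
The operator $S$ acts on $u$, so it commutes with the bracket in (\ref{Rf}). By (\ref{Sf}),
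\begin{align*}
SRf_y&=-\Big[y(1-\kappa xy)\Big(\partial_y+\frac{\theta m}{1-y}\Big)+\theta(n-Nxy)\Big](1-y)\partial_yf_y\\
&=-\theta\,(D\partial_y^2+\mu\partial_y)f_y .
\end{align*}
This gives (\ref{pde}).

Next take $h=f_y$ in (\ref{fluxeq}). Since $q_k\le1$, we get $\sigma\partial_xF_k+(1-y)\partial_yF_k\ge0$. The vector field $\sigma\partial_x+(1-y)\partial_y$ preserves $v$. Following it backwards from $(x,y)$ to the line $y=0$ gives (\ref{lower}).
\end{proof}

Two elementary cases provide a check. In the Laguerre case with $a=0$, a translation of the eigenvalues gives $1-F_n=e^{-\theta x(n-y)}$. In the Jacobi case with $b=0$, a dilation gives $F_1=x^{\theta nm}\big((1-y)/(1-xy)\big)^{\theta m}$. Both functions satisfy (\ref{pde}).

The equation is the same for every $k$. The index enters through the boundary value at $y=1$, which is computed in Appendix~\ref{appB}.

\begin{lemma}\label{bdry}
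Let $\tilde F_k$ refer to the reduced ensemble, with $\tilde F_0=0$. As $y\uparrow1$, $F_k(x,y)\to\tilde F_{k-1}(x,0)$, locally uniformly in $x\in(0,x_+)$.
\end{lemma}

We must also control the paths which make no passage.

\begin{lemma}\label{escape}
Almost surely on $\{\zeta=x_+\}$, $\ \limsup_{s\uparrow x_+}v(s,Y_s)=\infty$.
\end{lemma}

\begin{proof}
Let $\delta=\min(1,\theta m/2)$. Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(v)=v^{\delta-1}e^{-\theta v}\ \ \text{(Laguerre)},\qquad
\psi'(v)=v^{\delta-1}(1+v)^{-\theta N}\ \ \text{(Jacobi)}.
\]
Then $\psi'$ is positive and decreasing, and $\psi''/\psi'=(\delta-1)/v-\theta N/(1+\kappa v)$. Using $1-\kappa xy=(1-\kappa x)(1+\kappa v)$ we find, for $0\le y<1$,
\begin{align*}
\mathcal A\,\psi(v)&=-(n-1)v\psi'+xy\Big[\frac{v(1+\kappa v)}\theta\psi''+Nv\psi'-\Big(m-\frac1\theta\Big)(1+\kappa v)\psi'\Big]\\
&=-\psi'(v)\Big[(n-1)v+\Big(m-\frac\delta\theta\Big)xy(1+\kappa v)\Big]\ \le\ -\frac m2\,xy\,\psi'(v).
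\end{align*}
As $\psi\ge0$, It\^o's formula and localisation show that
\[
\int_x^\zeta sY_s\,\psi'(v(s,Y_s))\,\frac{ds}{\sigma(s)}
\]
has finite expectation.

Suppose that $\zeta=x_+$ and that $v(s,Y_s)$ stays bounded. Then $Y_s\to1$, and $sY_s\psi'(v)$ is eventually bounded below by a positive constant. The integral diverges, since $1/\sigma$ is not integrable at $x_+$. This event therefore has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By (\ref{pde}) and It\^o's formula, $F_k(s,Y_s)$ is a bounded local martingale on $[x,\zeta)$. No boundary condition is needed at $y=0$, because $F_k$ is smooth across that line. The process converges as $s\uparrow\zeta$, and its limit has mean $F_k(x,y)$.

On $\{\zeta<x_+\}$ the limit is $\tilde F_{k-1}(\zeta,0)$, by Lemma~\ref{bdry}. On $\{\zeta=x_+\}$ it is $1$, by (\ref{lower}) and Lemma~\ref{escape}. Thus
\[
1-F_k(x,y)=\mathbb E\big[\mathbf 1_{\zeta<x_+}\big(1-\tilde F_{k-1}(\zeta,0)\big)\big].
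\]
For $k=1$ this is the theorem. For $k\ge2$, by induction on $n$, the factor $1-\tilde F_{k-1}(\zeta,0)$ is the probability that the restarted process makes at least $k-1$ passages. The strong Markov property completes the proof. The last display at $y=0$ is also Corollary~\ref{rec}.
\end{proof}

\section{Exact distribution of the Landauer conductance}

Consider a chaotic cavity with two ideal leads carrying $n\le m$ channels. Its transmission eigenvalues $T_1,\dots,T_n$ follow the Jacobi case of (\ref{jpdf}) with $a=\theta(m-n+1)-1$ and $b=0$ \cite{Beenakker}. Theorem~\ref{main} therefore gives the law of each $T_k$. We now turn to the conductance $g=\sum_jT_j$, keeping $a,b>-1$ general.

Given the $T_j$, let $X$ be a sum of independent Bernoulli variables with means $T_1,\dots,T_n$. This is the charge transmitted when one electron is sent into each eigenchannel \cite{LL}.

Separately, let $(X_t)$ be the stationary birth and death chain on $\{0,\dots,n\}$ which jumps from $p$ to $p\pm1$ at the rates
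\begin{equation}\label{rates}
\begin{aligned}
r_p^+&=(n-p)\big(a+1+\theta(n-p-1)\big)=\theta(n-p)(m-p),\\
r_p^-&=p\big(b+1+\theta(p-1)\big)=\theta p\,(N-n-m+p).
\end{aligned}
\end{equation}
For integer $m$ and $N$ this is the Bernoulli--Laplace urn. There are $N$ balls, of which $m$ are marked, and $n$ of the $N$ lie in the urn. Each pair of balls exchanges places at rate $\theta$, and $X_t$ counts the marked balls in the urn.

\begin{theorem}\label{urn}
For all $\beta>0$, $a,b>-1$ and $n\ge1$,
\begin{equation}\label{perp}
(g,X)\ \overset{d}{=}\ \Big(\int_0^\infty e^{-t}X_t\,dt,\ X_0\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be the generator of the chain. For a function $\varphi$ on $\{0,\dots,n\}$ put $\Phi(T)=\mathbb E[\varphi(X)\mid T]$. With $\sigma_j=T_j(1-T_j)$ and $\partial_j=\partial/\partial T_j$, we claim that
\begin{align}
\sum_j\sigma_j\partial_j\Phi&=\mathbb E[(X-g)\varphi(X)\mid T],\label{u1}\\
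\mathcal P^{-1}\sum_j\partial_j(\sigma_j\mathcal P\,\partial_j\Phi)&=\mathbb E[L\varphi(X)\mid T].\label{u2}
\end{align}
Identity (\ref{u1}) holds because $\sigma_j\partial_j$ multiplies $T_j^{e}(1-T_j)^{1-e}$ by $e-T_j$ for $e=0,1$.

For (\ref{u2}) it suffices to take $\varphi(p)=z^p$ with $z>0$. Then $\Phi=\prod_j\chi_j$, where $\chi_j=1-T_j+zT_j$. We have $\partial_j^2\Phi=0$ and
\[
\sigma_j\chi_l-\sigma_l\chi_j=(T_j-T_l)\big[(1-T_j)(1-T_l)-zT_jT_l\big].
\]
The left side of (\ref{u2}) is therefore
\[
(z-1)\Phi\Big[\sum_j\frac{(a+1)(1-T_j)-(b+1)T_j}{\chi_j}
+2\theta\sum_{j<l}\frac{(1-T_j)(1-T_l)-zT_jT_l}{\chi_j\chi_l}\Big].
\]
Its four parts count reflected electrons, transmitted electrons, pairs of reflected electrons and pairs of transmitted electrons. So it equals $z-1$ times the conditional mean of
\[
\begin{aligned}
&(a+1)(n-X)z^X-(b+1)Xz^{X-1}\\
&\qquad+\theta(n-X)(n-X-1)z^X-\theta X(X-1)z^{X-1}.
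\end{aligned}
\]
This expression is $r_X^+z^X-r_X^-z^{X-1}$, which proves (\ref{u2}).

Multiply (\ref{u2}) by $g^k\mathcal P$ and integrate by parts. As in Lemma~\ref{flux} there are no boundary terms. Using (\ref{u1}) we obtain
\begin{equation}\label{stat}
\mathbb E\big[g^kL\varphi(X)+kg^{k-1}(X-g)\varphi(X)\big]=0,\qquad k=0,1,2,\dots
\end{equation}
For the row vectors $M_k=\big(\mathbb E[g^k\mathbf 1_{X=p}]\big)_{p=0}^n$ this says
\[
M_0L=0,\qquad M_k(k-L)=kM_{k-1}\,\mathrm{diag}(0,1,\dots,n).
\]
The chain is irreducible and $k-L$ is invertible for $k\ge1$. So these equations determine every $M_k$, and hence the law of the bounded pair $(g,X)$.

Now run the stationary chain over all real times and put $G_t=\int_{-\infty}^te^{s-t}X_s\,ds$. The pair $(G_t,X_t)$ is stationary, and $dG_t/dt=X_t-G_t$. Differentiating the constant $\mathbb E[G_t^k\varphi(X_t)]$ shows that $(G_0,X_0)$ also satisfies (\ref{stat}). Finally, a stationary birth and death chain is reversible, so we may replace its past by its future. This gives (\ref{perp}).
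\end{proof}

For the cavity, the total jump rate out of the state $j$ is
\[
\eta_j=r_j^++r_j^-=\theta nm-ja-j(n-j)\beta .
\]
The lowest power of $g-j$ in the formula of \cite{FK} is exactly $\eta_j-1$. Theorem~\ref{urn} suggests a simple reason: with probability $e^{-\eta_jt}$ the urn stays at $j$ for a time $t$, and this brings $g$ within $O(e^{-t})$ of $j$.

As a further check, the drift $r_p^+-r_p^-=\theta(nm-Np)$ is linear in $p$. Hence $\mathbb Eg=nm/N$ and $\mathrm{Var}\,g=\mathrm{Var}X_0/(1+\theta N)$. For a cavity with $\beta=2$ we have $N=n+m$ and $X_0$ is hypergeometric. We recover the known variance $n^2m^2/(N^2(N^2-1))$.

The urn also compares different values of $\beta$. Part (ii) below extends weak localisation from the mean conductance to its whole distribution.

\begin{corollary}\label{order}
Let $\phi$ be continuous on $[0,n]$.

{\rm(i)} Fix $n$, $m>n-1$ and $N>n+m-1$. If $\phi$ is convex, $\mathbb E\phi(g)$ is nonincreasing in $\beta$.

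{\rm(ii)} Fix the channel numbers $n,m$ of a cavity with ideal leads. If $\phi$ is increasing and concave, $\mathbb E\phi(g)$ is nondecreasing in $\beta$.
\end{corollary}

\begin{proof}
Let $\hat X$ be the stationary chain with rates $r_p^\pm/\theta$, which depend only on $(n,m,N)$. Let $\nu_\theta$ be the exponential law of mean $\theta$. By Theorem~\ref{urn}, $g$ has the law of $\int\hat X_t\,\nu_\theta(dt)$. For $\theta'>\theta$, Laplace transforms show that
\[
\nu_{\theta'}=\nu_\theta*\Big(\frac\theta{\theta'}\,\delta_0+\Big(1-\frac\theta{\theta'}\Big)\nu_{\theta'}\Big).
\]
So the integral at $\theta'$ is an average of time shifts of the integral at $\theta$. Stationarity and Jensen's inequality give (i).

In (ii), $N=n+m-1+1/\theta$ decreases as $\beta$ grows. First raise $\theta$ at fixed $N$ and apply (i) to $-\phi$. Then lower $N$. This lowers the death rates and leaves the birth rates unchanged, so the two stationary chains can be coupled with the new one above the old one at all times.
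\end{proof}

For the classical values of $\beta$ the same mechanism applies to the individual diagonal entries, and to matrices other than projections.

\begin{proposition}\label{orbit}
Let $U$ be Haar distributed on the orthogonal, unitary or quaternion unitary $N\times N$ matrices, and let $\theta=\frac12,1,2$ respectively. Fix $c\in\mathbb R^N$. Let $c_t$ start from a uniformly random rearrangement of $c$, and let each pair of its coordinates be exchanged at rate $\theta$. Then the diagonal of $U\,\mathrm{diag}(c)\,U^\dagger$ has the law of $\int_0^\infty e^{-t}c_t\,dt$.
\end{proposition}

\begin{proof}
We use two known facts. First \cite{Opdam,deJeu}, there is an entire function $E(\xi,c)$, the Dunkl kernel, which is invariant under simultaneous permutations of $\xi$ and $c$, has $E(0,c)=1$, and satisfies
\[
\partial_{\xi_i}E(\xi,c)+\theta\sum_{j\ne i}\frac{E(\xi,c)-E(s_{ij}\xi,c)}{\xi_i-\xi_j}=c_iE(\xi,c).
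\]
Here $s_{ij}$ is a transposition. Second \cite{deJeu2}, the average of $E(\xi,\cdot)$ over the rearrangements of $c$ equals $\mathbb E\exp\sum_i\xi_i(U\,\mathrm{diag}(c)\,U^\dagger)_{ii}$.

Multiplying the equation by $\xi_i$ and summing over $i$ gives
\[
\xi\cdot\nabla_\xi E=(\xi\cdot c)\,E+\theta\sum_{i<j}\big(E(\xi,s_{ij}c)-E(\xi,c)\big).
\]
Hence $E(e^{-t}\xi,c_t)\exp\big(\int_0^te^{-s}\,\xi\cdot c_s\,ds\big)$ is a bounded martingale. Equating its means at $t=0$ and $t=\infty$ shows that the two Laplace transforms agree.
\end{proof}

The radial equation in this proof is standard \cite{Opdam,deJeu}, and R\"osler \cite{Rosler} proved that $E$ is the Laplace transform of a probability measure. We have only added the Feynman--Kac step, which identifies that measure.

\section{Summary and conclusion}

At finite size and for all $\beta>0$, $a,b>-1$, the law of each ordered Laguerre or Jacobi eigenvalue is a passage probability of the diffusion (\ref{sde}). The Jacobi trace, and so the Landauer conductance with two ideal leads, is distributed as the time average (\ref{perp}) of an urn. Neither description needs the integrality conditions of the closed forms in \cite{FK}.

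Theorem~\ref{main} is an identity in law at one level $x$ at a time, and Theorem~\ref{urn} is specific to the trace. We do not obtain the joint law of several eigenvalues, nor the law of a nonlinear statistic such as the shot noise.

\appendix

\section{The limit of an infinite spike}\label{appB}

We prove Lemma~\ref{bdry}. The density $\mathcal P_y$ is the $\lambda$-marginal of the probability density
\[
\mathcal P(\lambda)\,\frac{\Gamma(\theta n)}{\Gamma(\theta)^n}\prod_{j=1}^nq_j^{\theta-1}\,f_y(u)
\]
in the variables $(\lambda,q_2,\dots,q_n)$. Put $\epsilon=1-y$ and $q_j=\epsilon\omega_j$ for $j\ge2$. Write
\[
C=\frac{\Gamma(\theta n)}{\Gamma(\theta)^nZ_n},\qquad
V=\prod_{j\ge2}w(\lambda_j)\prod_{2\le j<l}(\lambda_j-\lambda_l)^\beta ,
\]
and let $\tilde Z_{n-1}$ be the normalisation of the reduced ensemble. Sums and products below run over $j\ge2$.

In the Laguerre case set $\lambda_1=t/\epsilon$. Then $yu-\lambda_1\to-t(1+\sum\omega_j)$. Including the Jacobian, the total power of $\epsilon$ is $\theta m-(a+1)-\theta(n-1)=0$. The density of $(t,\omega,\lambda_2,\dots,\lambda_n)$ therefore converges pointwise to
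\[
C\,V\,t^{a+2\theta(n-1)}e^{-\theta t(1+\sum\omega_j)}\prod\omega_j^{\theta-1}.
\]
Integration over $t,\omega_j>0$ leaves
\[
\frac V{Z_n}\cdot\frac{\Gamma(\theta n)\Gamma(\theta m)}{\Gamma(\theta)\,\theta^{\theta(n+m-1)}} .
\]

In the Jacobi case set $\lambda_1=1-\epsilon t$. Then $(1-yu)/\epsilon\to1+t+\sum\omega_j(1-\lambda_j)$. The total power of $\epsilon$ is $\theta m-\theta N+b+1+\theta(n-1)=0$, and the pointwise limit is
\[
C\,V\,t^b\Big(1+t+\sum\omega_j(1-\lambda_j)\Big)^{-\theta N}\prod\omega_j^{\theta-1}(1-\lambda_j)^{2\theta}.
\]
Dirichlet's integral over $t,\omega_j>0$ leaves
\[
\frac{V\prod(1-\lambda_j)^\theta}{Z_n}\cdot\frac{\Gamma(\theta n)\Gamma(\theta m)\Gamma(b+1)}{\Gamma(\theta)\Gamma(\theta N)} .
\]

In each case the last fraction equals $Z_n/\tilde Z_{n-1}$, by Selberg's formula and its Laguerre limit \cite[Ch.~4]{Forrester}. The pointwise limit is thus a probability density, and its $(\lambda_2,\dots,\lambda_n)$-marginal is the reduced ensemble. By Scheff\'e's lemma the convergence holds in total variation.

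It follows that $\lambda_1\to x_+$ in probability, while $(\lambda_2,\dots,\lambda_n)$ converges in total variation to the reduced ensemble. The first fact proves the lemma for $k=1$ and the second for $k\ge2$.

\section{Total positivity}\label{appTP}

We prove Corollary~\ref{tp} by the switching argument of Karlin and McGregor \cite{KM}. Put $W_s=j+Y_s$ when $j<n$ passages have occurred, and $W_s=n$ after the $n$-th. Then $W$ has continuous paths in $[0,n]$, the pair $(s,W_s)$ is strong Markov, and $K=\lim_{s\uparrow x_+}\lfloor W_s\rfloor$.

Start independent copies $W^1,\dots,W^r$ from $0$ at the times $x_1>\dots>x_r$. By Theorem~\ref{main},
\[
\det\big[\Pr(\mathcal N(x_i)=k_j)\big]=\mathbb E\det\big[\mathbf 1_{K^i=k_j}\big].
\]
If two paths that have started ever meet, exchange their futures at the first such time. When several pairs meet at that time, use the lexicographically first. This operation preserves the measure and reverses the sign of the determinant, so these configurations contribute zero.

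If no two paths meet, they remain ordered, because each new path starts at the bottom. Then $K^1\le\dots\le K^r$, and the determinant is $0$ or $1$. This proves the first inequality.

For the second, take any grid $x_+>t_0>\dots>t_J>0$. The matrix $A_{ik}=\Pr(\mathcal N(t_i)=k)$ has unit row sums and nonnegative minors. For $1\le i\le J$ and $1\le k\le n$ put
\[
A'_{ik}=\sum_{l\ge k}(A_{il}-A_{i-1,l})=\Pr(t_i<\lambda_k\le t_{i-1}).
\]
Consider the minor of $A'$ on the rows $i+1,\dots,i+r$ and the columns $k_1<\dots<k_r$. Row and column operations, using the unit row sums, show that it is the sum of the minors of $A$ on the rows $i,\dots,i+r$ and all columns satisfying
\[
l_0<k_1\le l_1<k_2\le\dots<k_r\le l_r .
\]

We now use two standard facts \cite[Ch.~2]{Pinkus}. By Fekete's criterion, if all minors of a matrix on consecutive rows and columns are positive, then all its minors are positive. By Whitney's theorem, a matrix with nonnegative minors is a limit of matrices with positive minors.

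Approximate $A$ in this way, and normalise the rows of the approximants. Their primed matrices have positive minors by the formula above and Fekete's criterion. In the limit, all minors of $A'$ are nonnegative. The densities $P_k$ are continuous, so shrinking grid cells around $x_1,\dots,x_r$ gives the second inequality.

\end{document}
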